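\documentclass[10pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\psw}{p_{\mathrm{SW}}}
\newcommand{\pnw}{p_{\mathrm{NW}}}
\newcommand{\pse}{p_{\mathrm{SE}}}

\begin{document}
\title{Small Preference Profiles under Curved Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A profile of strict preferences embeds in a normed space if voters and
alternatives can be represented by points so that each voter ranks the
alternatives by increasing distance. Bulteau and Chen verified by computer that
all profiles with three voters and seven alternatives embed in the Euclidean
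plane. We prove, without a computer, that they embed in every normed plane whose
unit circle has at least one point of finite positive curvature. This covers all
$\ell_p$-norms with $1<p<\infty$ and all norms that are $C^2$ away from the
origin. The number seven is optimal for each of these norms, since no normed
plane admits all three-voter profiles with eight alternatives. In dimension
three, under the same curvature assumption, we embed every profile with four
voters and ten alternatives.
\end{abstract}

\section{Introduction}

A spatial model explains preferences by proximity: voters and alternatives are
points, and nearer alternatives are ranked higher. The model has two
ingredients, a dimension and a norm, and a basic question is how small a profile
can be that refutes it.

For the Euclidean plane the answer is known, although recognizing embeddable
profiles in general is $\exists\R$-complete~\cite{Peters}. Bogomolnaia and
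Laslier~\cite{BL} embed all profiles with two voters or three alternatives. They
also give counterexamples with four voters and four alternatives, and with three
voters and eight alternatives. Bulteau and Chen~\cite{BC} settle the remaining
case of three voters and seven alternatives by running a randomized heuristic on
more than twelve million profiles. They ask for a combinatorial way of finding
these embeddings. They also ask for the least number of alternatives in a
four-voter profile that does not embed in Euclidean $3$-space, and place it
between $8$ and $16$.

The answer depends on the norm. Chen et al.~\cite{Manhattan} show that under the
$\ell_1$-norm in the plane, three voters can always be embedded with five
alternatives, but not always with six. Escoffier et al.~\cite{EST} compare the
planar $\ell_1$-, $\ell_2$- and $\ell_\infty$-models further. Zeitlin and
Coupette~\cite{ZC} embed two voters in every normed plane, and three
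alternatives in every $\ell_p$-plane. We are not aware of a better bound for
three voters when $p\notin\{1,2,\infty\}$.

We extend the theorem of Bulteau and Chen to every \emph{curved} norm, that is,
every norm whose unit sphere has a point of finite positive curvature
(Theorem~\ref{thm:seven}). Neither smoothness nor strict convexity is required
elsewhere. The proof selects an explicit construction by inspecting the three
orders. It does not use the computation in~\cite{BC}, so in the Euclidean case
it supplies the combinatorial construction requested there. We also show that
the eight-alternative profile of Bogomolnaia and Laslier embeds in no normed
plane (Theorem~\ref{thm:eight}). Together with~\cite{Manhattan}, this determines
the three-voter threshold of every $\ell_p$-plane. Finally, we embed four voters
and ten alternatives under every curved norm on $\R^3$ (Theorem~\ref{thm:ten}).
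Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
Space & Voters & Earlier work & This paper\\
\hline
$\R^2$, $\ell_1$ or $\ell_\infty$ & 3 & $5$ \cite{Manhattan} & \\
$\R^2$, $\ell_2$ & 3 & $7$, by computer \cite{BL,BC} & $7$\\
$\R^2$, $\ell_p$ with $1<p<\infty$, $p\ne2$ & 3 & $\ge 3$ \cite{ZC} & $7$\\
$\R^2$, any curved norm & 3 & & $7$\\
$\R^2$, any norm & 3 & & $\le 7$\\
$\R^3$, $\ell_2$ & 4 & $7$ to $15$ \cite{BL,BC} & $\ge 10$\\
$\R^3$, any curved norm & 4 & & $\ge 10$\\
\hline
\end{tabular}
\caption{The largest number of alternatives for which every profile embeds.}
\label{tab}
\end{table}

The idea is to put all voters and alternatives close to one line, with the
alternatives in two small clusters. Only the second-order expansion of the norm
in the direction of that line then matters, as in the paraxial approximation of
optics. Section~\ref{sec:defi} fixes terminology, and Section~\ref{sec:fold}
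describes such embeddings by a condition that does not mention the norm.
Section~\ref{sec:plane} verifies this condition for three voters and seven
alternatives, starting from a theorem of Chen and Grottke~\cite{CG} on two
voters. Section~\ref{sec:space} treats dimension three, and
Section~\ref{sec:conclude} lists open questions.

\section{Definitions and notations}\label{sec:defi}

A \emph{profile} consists of a set $\aaa$ of $m$ alternatives and strict linear
orders $\succ_1,\dots,\succ_n$ on $\aaa$, one for each of the voters
$1,\dots,n$. If $a\succ_i b$, then voter $i$ prefers $a$ to $b$, and we also say
that $a$ \emph{precedes} $b$ for voter $i$. Braces inside an order enclose
alternatives whose relative order is unspecified. Vectors are written in bold,
$\vc c[i]$ is the $i$th coordinate of $\vc c$, and $|\cdot|$ is the Euclidean
norm.

\begin{definition}[Embeddings]
A profile \emph{embeds} in $(\R^d,\|\cdot\|)$ if there is a map $E$ from the
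voters and alternatives to $\R^d$ such that $a\succ_i b$ implies
$\|E(a)-E(i)\|<\|E(b)-E(i)\|$.
\end{definition}

Embeddability is preserved when voters or alternatives are deleted. As the
inequalities are strict, an embedding also survives small changes of the points
and of the norm. Norms are compared uniformly on the Euclidean unit sphere.

\begin{definition}[Curved norms]
A norm on $\R^d$, $d\ge2$, is \emph{curved} if in suitable linear coordinates
\begin{equation}\label{eq:curved}
\|(1,\vc h)\|=1+|\vc h|^2+o(|\vc h|^2)\qquad\text{as }\vc h\to\vc 0\text{ in }\R^{d-1}.
\end{equation}
\end{definition}

Equivalently, at some vector $\vc e\neq\vc0$ the norm has a second-order Taylor
expansion whose quadratic term is positive definite on the tangent hyperplane.

\begin{lemma}\label{lem:examples}
The following norms are curved: the $\ell_p$-norms with $1<p<\infty$; all norms
that are $C^2$ away from the origin; and $\|\cdot\|+\delta|\cdot|$ for every
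norm $\|\cdot\|$ and every $\delta>0$.
\end{lemma}

\begin{proof}
For the $\ell_p$-norm take $\vc e=(1,\dots,1)$. If the coordinates of $\vc t$
sum to zero, then
$\|\vc e+\vc t\|_p^p=d+\frac{p(p-1)}2|\vc t|^2+o(|\vc t|^2)$.
For a $C^2$ norm take a unit vector $\vc e$ of maximum Euclidean length. Then
$\|\vc z\|\ge|\vc z|/|\vc e|$ for all $\vc z$, with equality at $\vc e$. So the
Hessian of the norm at $\vc e$ dominates that of $|\cdot|/|\vc e|$, which is
positive semidefinite with kernel $\R\vc e$. In the last case, use Alexandrov's
theorem that a convex function has a second-order expansion almost everywhere.
At such a point $\vc e\ne\vc0$ for $\|\cdot\|$, the summand $\delta|\cdot|$
provides the required definiteness.
\end{proof}

\paragraph{Rivals.}
For a set $I$ of voters, an \emph{$I$-rival} of an alternative $p$ is an
alternative that exactly the voters in $I$ prefer to $p$. We write $12$-rival
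for $\{1,2\}$-rival, and so on. An alternative \emph{dominates} $p$ if all
voters prefer it to $p$.

\section{Embeddings from foldings}\label{sec:fold}

Throughout this section there are $d+1$ voters, where $d\ge2$. A \emph{drawing}
of a set $S\subseteq\aaa$ assigns a point of $\R^d$ to each member of $S$ so
that, for every $i\le d$, the $i$th coordinate strictly increases along
$\succ_i$. Thus better alternatives have smaller coordinates. Every drawing of
$S$ extends to $\aaa$. If the coordinates increase only weakly, an arbitrarily
small perturbation yields a drawing.

Given a drawing, a function on $\R^d$ \emph{sorts} $S$ if its values on $S$
strictly increase along $\succ_{d+1}$. An \emph{axis} of a positive semidefinite
quadratic form $Q$ is a nonzero vector $\vc w$ with nonnegative coordinates and
$Q(\vc w)=0$. A \emph{bowl} is the sum of an affine function and a positive
semidefinite form that has an axis. The form may be zero.

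\begin{definition}[Foldings]
A \emph{folding along voter $d+1$} consists of a drawing of $\aaa$, a partition
of $\aaa$ into an initial segment $N$ and a final segment $F$ of $\succ_{d+1}$,
a positive semidefinite form $Q$ with an axis $\vc w$, and linear forms
$\ell_N,\ell_F$ such that
\[
\ell_N+Q\text{ sorts }N,\qquad \ell_F-Q\text{ sorts }F,\qquad
\ell_F(\vc w)\ge|\ell_N(\vc w)|.
\]
Foldings along the other voters are defined by renaming.
\end{definition}

\begin{lemma}\label{lem:transfer}
A profile with $d+1$ voters that has a folding embeds in $\R^d$ under every
curved norm.
\end{lemma}

\begin{proof}
We first normalize the folding, using that sorting is an open condition. Perturb
$\ell_N$ and $\ell_F$ so that $\ell_F(\vc w)>|\ell_N(\vc w)|>0$. Choose a
strictly positive vector $\vc w'$ near $\vc w$ and a linear map $T$ near the
identity with $T\vc w'=\vc w$. Replace $\vc w$ by $\vc w'$, and replace $Q$ by
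$Q\circ T$ plus a small positive semidefinite form with kernel $\R\vc w'$. After
rescaling the coordinates by positive factors, $\vc w=(1,\dots,1)$ spans the
kernel of $Q$. Finally, multiply $Q,\ell_N,\ell_F$ by a common positive factor
so that $\ell_F(\vc w)-\ell_N(\vc w)=2$. Then $\ell_N(\vc w)=1/\sigma-1$ and
$\ell_F(\vc w)=1/\sigma+1$ for some $\sigma>0$ with $\sigma\neq1$.

Write $Q(\vc c)=|H\vc c|^2$, where $H\colon\R^d\to\R^{d-1}$ is linear with
kernel $\R\vc w$. Every linear form that vanishes at $\vc w$ factors through
$H$. Hence there are $\vc\eta_1,\dots,\vc\eta_d,\vc\mu,\vc\nu\in\R^{d-1}$ with
\begin{align*}
\vc c[i]&=\vc c[1]-2\langle\vc\eta_i,H\vc c\rangle,\\
\ell_N(\vc c)&=(1/\sigma-1)\,\vc c[1]+2\langle\vc\mu,H\vc c\rangle,\\
\ell_F(\vc c)&=(1/\sigma+1)\,\vc c[1]+2\langle\vc\nu,H\vc c\rangle.
\end{align*}
Put $\vc\gamma\coloneqq-\sigma(\vc\mu+\vc\nu)/2$. For an alternative $a$ drawn
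at $\vc c$, put $\vc h\coloneqq H\vc c+(\vc\mu-\vc\nu)/2$ and
$\rho\coloneqq\vc c[1]-|\vc h|^2$. In the coordinates of~\eqref{eq:curved},
define for $\varepsilon>0$
\[
E(i)\coloneqq(0,\varepsilon\vc\eta_i)\ \ (i\le d),\qquad
E(d+1)\coloneqq(\sigma,\varepsilon\vc\gamma),\qquad
E(a)\coloneqq\bigl(\pm(1+\varepsilon^2\rho),\varepsilon\vc h\bigr),
\]
with the sign $+$ for $a\in N$ and $-$ for $a\in F$.

By~\eqref{eq:curved} and homogeneity, for fixed $s\ne0$, $r$ and $\vc g$ we have
\[
\|(s+\varepsilon^2r,\varepsilon\vc g)\|
=|s|+\frac{\varepsilon^2}{|s|}\bigl(sr+|\vc g|^2\bigr)+o(\varepsilon^2).
\]
We apply this to the differences $E(a)-E(i)$. The constants in the following
table do not depend on $a$.
\[
\begin{array}{lcl}
 & |s| & sr+|\vc g|^2\\ \hline
i\le d & 1 & \rho+|\vc h-\vc\eta_i|^2=\vc c[i]+\text{const}\\
i=d+1,\ a\in N & |1-\sigma| &
 (1-\sigma)\rho+|\vc h-\vc\gamma|^2=\sigma(\ell_N+Q)(\vc c)+\text{const}\\
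i=d+1,\ a\in F & 1+\sigma &
 (1+\sigma)\rho+|\vc h-\vc\gamma|^2=\sigma(\ell_F-Q)(\vc c)+\text{const}
\end{array}
\]
For small $\varepsilon$, the first $d$ voters therefore rank all alternatives
correctly. Voter $d+1$ ranks each of $N$ and $F$ correctly, and is closer to $N$
than to $F$ because $|1-\sigma|<1+\sigma$.
\end{proof}

A part with only $d$ alternatives is easy to accommodate.

\begin{lemma}\label{lem:free}
Each of the following conditions yields a folding along voter $d+1$.
\begin{itemize}
\item[(i)] The first $m-d$ alternatives of this voter have a drawing in which a
bowl sorts them.
\item[(ii)] The last $m-d$ alternatives have a drawing in which $\ell-Q$ sorts
them, where $Q$ is positive semidefinite with an axis $\vc w$, and $\ell$ is
linear with $\ell(\vc w)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend the drawing to the other $d$ alternatives. The extensions form a nonempty
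open set. So we may assume that $\vc w$ and the $d-1$ differences between
$\succ_{d+1}$-consecutive new points form a basis. We prescribe the missing
linear form on this basis. At $\vc w$ it takes the value $|\ell_N(\vc w)|$ in
case~(i) and $0$ in case~(ii). On the differences it takes values so large that
the new alternatives are sorted.
\end{proof}

\section{Small preference profiles in normed planes}\label{sec:plane}

This section proves our main result and shows that it is tight.

\begin{theorem}\label{thm:seven}
Under every curved norm on $\R^2$, all profiles with at most three voters and at
most seven alternatives embed.
\end{theorem}

Fix a profile with three voters and seven alternatives. We first show that
failure to fold along one voter restricts that voter's fourth and fifth
alternatives. We then combine the restrictions for all three voters. One family
of profiles remains, and we fold it directly.

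\subsection{Folding along one voter}

Let voter~3 have the order $a_1\succ_3\dots\succ_3a_7$, and denote the
coordinates of a drawing by $x$ and $y$. An alternative lies \emph{SW},
\emph{NW}, \emph{SE} or \emph{NE} of $p$ if, among voters 1 and 2, it is
preferred to $p$ by both, by 1 only, by 2 only, or by neither. In every drawing
it then lies in the open quadrant at $p$ of that name.

Call $p$ an \emph{$\alpha$-point for} a set $S$ if $S$ has members SW, NW and SE
of $p$. Call it a \emph{$\beta$-point for} $S$ if $S$ has members NE, NW and SE
of $p$. Reversing the orders of voters 1 and 2 exchanges the two notions and
corresponds to reflecting drawings in the origin.

We use two known results. Ballester and Haeringer~\cite{BH} characterize
single-peaked profiles by two forbidden configurations. One of them requires
three voters. The other consists of two voters with
$\{a,a'\}\succ_1 p\succ_1 b$ and $\{b,a'\}\succ_2 p\succ_2 a$, which says that
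$p$ is an $\alpha$-point. Chen and Grottke~\cite{CG} prove that every
single-peaked profile with two voters embeds in the real line. Consequently,
\emph{if no member of $S$ is an $\alpha$-point for $S$, then the orders of
voters 1 and 2 on $S$ embed in the real line.}

\begin{lemma}\label{lem:parabola}
Let $s_1,\dots,s_k$ be distinct alternatives, let $S=\{s_1,\dots,s_{k-1}\}$, and
let $\varphi(x,y)=(x-y+1)^2-4x$. If none of $s_1,\dots,s_k$ is an $\alpha$-point
for $S$, then they have a drawing with $\varphi(s_1)<\dots<\varphi(s_k)$. If
none is a $\beta$-point for $S$, the same holds with $\varphi(-x,-y)$ in place
of $\varphi$.
\end{lemma}

\begin{proof}
By reflection it suffices to prove the first claim. Consider an embedding of
voters 1 and 2 and some alternatives in the line. We may assume that the voters
are at $0$ and $1$. Sending an alternative at $\theta$ to
$(\theta^2,(\theta-1)^2)$ gives a drawing on the parabola $\varphi=0$. Since
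$\varphi(x+t,y+t)=\varphi(x,y)-4t$, small moves then put the values of $\varphi$
in any order. This proves the claim if no member of $S\cup\{s_k\}$ is an
$\alpha$-point for $S\cup\{s_k\}$.

Otherwise let $p$ be such a member. By assumption $p\in S$. Draw $S$ on the
parabola and extend the drawing to $s_k$. The partial derivatives of $\varphi$
at $p$ have sum $-4$. Hence the linearization of $\varphi$ at $p$ is positive on
one of the quadrants SW, NW, SE of $p$. By convexity, so is $\varphi$. This
quadrant contains a member of $S\cup\{s_k\}$, which can only be $s_k$. Thus
$\varphi(s_k)>0$, and small moves of the points of $S$ finish the proof.
\end{proof}

Both functions in Lemma~\ref{lem:parabola} are bowls with axis $(1,1)$, and the
linear part of $-\varphi$ is positive at $(1,1)$. Apply the lemma to
$a_1,\dots,a_5$ and to $a_7,\dots,a_3$. By Lemma~\ref{lem:free}, if there is no
folding along voter~3, then
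\begin{itemize}
\item[(A)] among $a_1,\dots,a_5$ there are an $\alpha$-point and a $\beta$-point
for $\{a_1,\dots,a_4\}$, possibly equal, and
\item[(B)] among $a_3,\dots,a_7$ there is an $\alpha$-point for
$\{a_4,\dots,a_7\}$.
\end{itemize}
The next lemma sharpens (A).

\begin{lemma}\label{lem:types}
Let $T=\{a_1,a_2,a_3\}$, $q=a_4$, $f=a_5$ and $N=T\cup\{q\}$. If there is no
folding along voter~3, then one of the following holds.
\begin{itemize}
\item[(0)] $f$ is both an $\alpha$-point and a $\beta$-point for $N$.
\item[(1)] $q$ is an $\alpha$-point for $T$, $f$ is a $\beta$-point for $N$, and
$f$ lies SW of $q$.
\item[(2)] $q$ is a $\beta$-point for $T$, $f$ is an $\alpha$-point for $N$, and
$f$ lies NE of $q$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:free}, no bowl sorts $N\cup\{f\}$ in any drawing. Assume that
(0) fails.

\smallskip\noindent
\emph{Case 1: $f$ is neither an $\alpha$-point nor a $\beta$-point for $N$.}
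By (A), the set $N$ contains an $\alpha$-point $p$ and a $\beta$-point $p'$.
Within $N$, voters 1 and 2 both rank $p'$ second and $p$ third. Of the other two
members, one lies NW of both $p$ and $p'$, and one lies SE of both.

Suppose that $f$ is first or last in $N\cup\{f\}$ for voter 1 or 2. No member of
$T$ is an $\alpha$-point or a $\beta$-point for $T$, and $q$ is not both. So one
of the bowls in Lemma~\ref{lem:parabola} sorts $N$ in some drawing. We can send
one coordinate of $f$ to $+\infty$ or $-\infty$. The value of the bowl at $f$
then tends to $+\infty$, so it sorts $N\cup\{f\}$, a contradiction.

Otherwise $N$ has members NW and SE of $f$, and hence none SW or NE of $f$. Thus
$p$ and $p'$ are both NW or both SE of $f$. We can therefore place the five
alternatives on the line $x+y=0$ so that $p$ and $p'$ coincide and all other
pairs are drawn correctly. Move each $a_j$ by $(j\delta,j\delta)$, where
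$\delta$ is small, positive if $p'\succ_3p$, and negative otherwise. This gives
a drawing in which the bowl $(x+y)/\delta$ sorts $N\cup\{f\}$, again a
contradiction.

\smallskip\noindent
\emph{Case 2: $f$ is a $\beta$-point but not an $\alpha$-point for $N$.}
We show that (1) holds or that the following does.
\begin{itemize}
\item[($*$)] We can write $\{a_1,a_2\}=\{a,a'\}$ so that one of $a,q$ lies NW of
$f$ and the other SE of $f$, the alternative $a_3$ lies SW or NE of $f$, and
$a'$ lies in the same quadrant of $a_3$ as $a$ does of $f$.
\end{itemize}
By (A) we have $N=\{p,\psw,\pnw,\pse\}$, where the subscripts give the positions
relative to $p$. No member of $N$ lies SW of $f$. After exchanging voters 1 and
2 if necessary, we thus have $f\succ_1\psw$. The member of $N$ that lies NW of
$f$ must then be $\pnw$, so
\[
\pnw\succ_1 f\succ_1\psw\succ_1 p\succ_1\pse .
\]
One of $\psw,p,\pse$ lies NE of $f$, and hence $f$ lies SW of $p$. If $q=p$,
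then (1) holds. Assume $q\ne p$, and let $r$ be the last of $\psw,p,\pse$ for
voter~3.

Suppose that $r\neq p$, and let $r'$ be the other one of $\psw,\pse$. Put $t=2$
if $r=\psw$, and $t=1/2$ if $r=\pse$. The function
\[
\psi(x,y)=(x-1)(x-t)-ty
\]
is a bowl with axis $(0,1)$. Draw $p$ at $(1,0)$, where $\psi$ vanishes and has
gradient $(1-t,-t)$. By the choice of $t$, the function $\psi$ is positive on
the quadrant of $p$ meant for $r$, and the curve $\psi=0$ runs from $p$ into the
quadrant meant for $r'$. Draw $r'$ on this curve close to $p$. Draw $r$ close to
$p$ in its quadrant, above or below $r'$ as voter~2 requires. Draw $f$ close to
$(0,0)$, with positive abscissa and at a height consistent with voter~2. Then
$0=\psi(p)=\psi(r')<\psi(r)<\psi(f)$, and $\psi(r)$ is small. Tiny vertical
moves put $\psi(p)$ and $\psi(r')$ in the required order. Finally, draw $\pnw$
at $(0,y)$ with $y$ close to~$1$. Its value $t(1-y)$ can be inserted at the
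required place among those of $p,r',r$. Now $\psi$ sorts $N\cup\{f\}$, a
contradiction.

So $r=p$, which means that $q=\pnw$ and $a_3=p$. If also $f\succ_2\psw$, then we
exchange voters 1 and 2. This exchanges $\pnw$ and $\pse$, and the preceding
paragraph gives a contradiction. Hence $\psw$ lies SE of $f$, and ($*$) holds
with $a=\psw$ and $a'=\pse$.

\smallskip\noindent
\emph{Case 3: $f$ is an $\alpha$-point but not a $\beta$-point for $N$.}
Case~2 used only (A) and the absence of a bowl sorting $N\cup\{f\}$. Both are
invariant under reflection in the origin, and so is ($*$). Hence (2) or ($*$)
holds.

\smallskip
It remains to construct a folding from ($*$). Let $F=\{f,a_6,a_7\}$. Among the
quadrants NW, SE and SW of $f$, choose one, $R$, that contains neither $a_6$ nor
$a_7$. Choose SW only if there is no other option. Put $f$ at the corner $R$ of
the square $[-1,1]^2$. Put every other alternative at the corner named after its
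position relative to $f$. The coordinates increase weakly along the two orders,
so a small perturbation gives a drawing in which $u=x-y$ takes seven different
values.

By ($*$), one of $u(q),u(a)$ is close to $2$ and the other to $-2$, the value
$u(a_3)$ is close to $0$, and $u(a')$ is on the same side of $u(a_3)$ as $u(a)$.
Hence $(u-u_0)^2$ sorts $N$ if $u_0$ is the midpoint of $u(a_1)$ and $u(a_2)$,
moved slightly towards $u(a_1)$.

If $R$ is NW or SE, then $u(f)$ is not between $u(a_6)$ and $u(a_7)$. So
$-(u-u_1)^2$ sorts $F$ if $u_1$ is their midpoint, moved slightly towards
$u(a_7)$. If $R$ is SW, then $a_6$ and $a_7$ occupy the corners NW and SE. For a
suitable sign, the function $4(x+y)\pm u-u^2$ has values close to $-8,-6,-2$ at
$f,a_6,a_7$. In both cases we obtain a folding with $Q=u^2$, $\vc w=(1,1)$ and
$\ell_N(\vc w)=0\le\ell_F(\vc w)$.
\end{proof}

\subsection{Combining the three voters}

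In this subsection we assume that there is no folding along any voter. Let
$\{i,j,k\}=\{1,2,3\}$. We say that an alternative \emph{is $\alpha_i$} if it is
dominated and has an $ij$-rival and an $ik$-rival. It \emph{is $\beta_i$} if it
has an $i$-rival, an $ij$-rival and an $ik$-rival. Let $q_i$ and $f_i$ be the
fourth and fifth alternatives of voter $i$. By Lemma~\ref{lem:types}, each voter
$i$ satisfies one of the following.
\begin{itemize}
\item[(0)] $f_i$ is $\alpha_i$ and $\beta_i$.
\item[(1)] $q_i$ is $\alpha_i$, $f_i$ is $\beta_i$, and $f_i$ is a $jk$-rival of
$q_i$.
\item[(2)] $q_i$ is $\beta_i$, $f_i$ is $\alpha_i$, and $q_i$ dominates $f_i$.
\end{itemize}
Voter $i$ has \emph{type 1} if (1) holds. Otherwise the voter has \emph{type 0}
if (0) holds, and \emph{type 2} if not. Put $b_i\coloneqq q_i$ for type~2 and
$b_i\coloneqq f_i$ otherwise, so that $b_i$ is $\beta_i$. We record four facts.
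\begin{itemize}
\item[(F1)] If $q_i$ or $f_i$ is $\alpha_i$ or $\beta_i$, then no voter ranks it
first or last.
\item[(F2)] No voter ranks $b_i$ among the last two.
\item[(F3)] For type 0, no voter ranks $b_i$ among the first two. For type 2,
$b_i$ is undominated.
\item[(F4)] If $q_i$ is $\alpha_i$, then voter $i$ has type 1.
\end{itemize}
The first three follow by counting the prescribed rivals. For (F4), note that
(2) fails, because the three predecessors of $q_i$ include no $i$-rival. If (0)
holds, then the four predecessors of $f_i$ lie in four different quadrants of
$f_i$ with respect to voters $j$ and $k$. Both voters rank $q_i$ third among
these four. So $q_i$ lies NE of $f_i$, and (1) holds as well.

\begin{lemma}\label{lem:typeone}
Some voter has type 1.
\end{lemma}

\begin{proof}
Suppose not. Then each $f_i$ is $\alpha_i$, each $b_i$ equals or dominates
$f_i$, and by (F4) no $q_i$ is $\alpha_i$.

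\smallskip\noindent
\emph{Step 1: $b_1,b_2,b_3$ are distinct.}
Suppose that $b_1=b_3=b$. Then $b$ has rivals $r_{12},r_{13},r_{23},r_1,r_3$,
named after their kinds. Let $s$ be the seventh alternative. If voter 1 or 3 has
type 0, then $s$ dominates $b$. The predecessors of $b$ for voter~2 are then
$r_{12},r_{23},s$, so $b=q_2$ is $\alpha_2$, a contradiction.

Hence both voters have type 2, and $f_1=f_3=s$. The last two alternatives are
$r_{23},r_3$ for voter~1 and $r_{12},r_1$ for voter~3. So $s$ has no $2$-rival,
and its $13$-rival is $r_{13}$. By (F2), $b_2\in\{b,s,r_{13}\}$. Voter~2 ranks
$b$ third, and $s$ is not $\beta_2$, so $b_2=r_{13}$. Since
$b\succ_2s\succ_2r_{13}$, we get $s=q_2$. But $r_{12},r_{23},b$ show that $s$ is
$\alpha_2$, a contradiction.

\smallskip\noindent
\emph{Step 2: $f_1,f_2,f_3$ are distinct.}
Suppose that $f_1=f_3=f$. Then $f$ has rivals $r_{123},r_{12},r_{13},r_{23}$.
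Voter~1 prefers exactly one of the two remaining alternatives to $f$. Voter~2
ranks $f$ fourth, fifth or sixth, and fourth is excluded because $f$ is
$\alpha_2$.

If $f=f_2$, then each $b_i$ equals or dominates $f$. At most two alternatives
dominate $f$. By Step~1, exactly two do, and $f=b_i$ for some $i$. The four
predecessors of $f$ for voter $i$ are these two, $r_{ij}$ and $r_{ik}$. So $f$
has no $i$-rival, a contradiction.

If $f$ is sixth for voter~2, then $f,r_{12},r_{13},r_{23}$ and one of the
remaining alternatives are each among the last two of some voter. By (F2), at
most two alternatives are left for $b_1,b_2,b_3$, contrary to Step~1.

\smallskip\noindent
\emph{Step 3: no voter has type 2.}
The three sets $\{b_i,f_i\}$ are disjoint. Indeed, if $b_i=f_j$ with $i\ne j$,
then $b_i$ is dominated, so $b_i=f_i$ by (F3), contrary to Step~2. By (F1) these
sets have at most five members in total, so at most two voters have type~2.

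If voter $i$ has type 0 and voter $j$ has type 2, then $j$ ranks $f_i$ third, by
(F2), (F3) and disjointness. This excludes the case of exactly one voter of
type~2. Suppose now that voter~1 has type~0 and voters 2 and 3 have type~2. For
voter~2, positions three to five hold $f_1,b_2,f_2$, so $b_3$ is second by (F1)
and (F2). Let $o$ dominate $f_1$. Then $o\neq b_3$, since $f_1\succ_3b_3$. So
$o$ is first for voter~2. By (F1), the two alternatives outside the sets
$\{b_i,f_i\}$ occupy the first and last positions of every voter, and $o$ is one
of them. As $o$ dominates $f_1$, it is first for all voters. It then dominates
$b_3$, contrary to (F3).

\smallskip\noindent
\emph{Step 4: the final contradiction.}
All voters have type 0, so $f_1,f_2,f_3$ fill positions three to five of every
voter. The four predecessors of $f_i$ for voter $i$ are rivals of four different
kinds. In particular, exactly one alternative $o$ dominates $f_3$. It is neither
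$f_1$ nor $f_2$. So $o$ is the unique alternative that all voters rank among the
first two. Let $o_i$ be the other alternative among the first two of voter $i$.

Suppose that $o_3\notin\{o_1,o_2\}$. Then $o_3$ is the $3$-rival of $f_3$, so
$f_1$ is its $23$-rival and $f_2$ its $13$-rival. Thus $f_1$ is third for
voter~2, and $f_2$ is third for voter~1. One of them, by symmetry $f_1$, is also
third for voter~3. Then $f_2$ and $f_3$ are both $1$-rivals of $f_1$, which is
impossible. By symmetry, every $o_i$ equals another one. Hence $o_1=o_2=o_3$,
contrary to the uniqueness of $o$.
\end{proof}

\begin{lemma}\label{lem:cube}
For some voter $i$ of type 1, the last two alternatives are a $j$-rival and a
$k$-rival of $q_i$.
\end{lemma}

\begin{proof}
Suppose not. Consider any voter of type 1, say voter~3, with order
$a_1\succ_3\dots\succ_3a_7$. Write $q=a_4$ and $f=a_5$. Then $a_1,a_2,a_3$ are
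rivals $r_{123},r_{13},r_{23}$ of $q$ in some order, and $f$ is a $12$-rival of
$q$. Let $B=\{q,f,a_6,a_7\}$. We claim:
\begin{itemize}
\item[($\dagger$)] Unless $a_6,a_7$ are both $1$-rivals or both $2$-rivals of
$q$, the alternative $a_3$ is an $\alpha$-point for $B$.
\end{itemize}
By (B), it suffices to examine an $\alpha$-point $p\in B$ for $B$. The other
three members of $B$ lie SW, NW and SE of $p$. We have $p\ne q$ by our
supposition, and $p\neq f$ because $q$ lies NE of $f$. If $q$ were SW of $p$,
then $f$ would be too. If $q$ lies SE of $p$, then $p$ and the member NW of $p$
are both $1$-rivals of $q$. Symmetrically, if $q$ lies NW of $p$, we obtain two
$2$-rivals. This proves ($\dagger$).

\smallskip\noindent
\emph{Case 1: neither of $a_6,a_7$ is a $12$-rival of $q$.}
By our supposition and symmetry, we may assume that neither is a $2$-rival. Then
$q=q_2$ is $\alpha_2$. By (F4), voter~2 has type 1, so
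\begin{align*}
&\{r_{123},r_{23},f\}\succ_2q\succ_2r_{13}\succ_2\{a_6,a_7\},\\
&\{r_{123},r_{23},r_{13}\}\succ_3q\succ_3f\succ_3\{a_6,a_7\}.
\end{align*}
If $a_6,a_7$ are both $1$-rivals of $q$, the first five alternatives of voter~1
are $r_{123},f,r_{13},a_6,a_7$. By the displayed orders, only $r_{123}$ can have
both a $12$-rival and a $13$-rival among them. These rivals would be $f$ and
$r_{13}$, leaving $r_{123}$ undominated. So none of the five is $\alpha_1$, a
contradiction.

Otherwise ($\dagger$) applies to voter~3 and, with the names exchanged, to
voter~2. It shows that voter~2 prefers two members of $B$ to $a_3$. So these are
$f$ and $q$, and $a_3=r_{13}$. Since $q$ lies SE of $r_{13}$, the member SW of
it is $f$, which gives $f\succ_1r_{13}$. The same argument with voters 2 and 3
exchanged gives $r_{13}\succ_1f$, a contradiction.

\smallskip\noindent
\emph{Case 2: both $a_6$ and $a_7$ are $12$-rivals of $q$.}
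The order of voter~1 ends with $q\succ_1r_{23}$, and that of voter~2 ends with
$q\succ_2r_{13}$. By ($\dagger$), we have $a_3=r_{123}$, and $f,a_6,a_7$ lie SW,
NW and SE of it in some order. It follows that $r_{123}$ and $f$ are
undominated, and that only $f$ can dominate $a_6$. One of $q_1,f_1$ is
$\alpha_1$. It is not $q$, and by (F1) it is none of $r_{13},r_{23},a_7$. So it
is $a_6$. Then $f$ dominates $a_6$, and the $12$-rival of $a_6$ is $a_7$. Thus
voters 1 and 2 both rank $a_6$ last among $f,a_6,a_7$. This puts $a_6$ NE of
$r_{123}$, a contradiction.

\smallskip\noindent
\emph{Case 3: exactly one of $a_6,a_7$ is a $12$-rival of $q$.}
Call it $g$, and call the other one $s$. By symmetry, assume $q\succ_2s$. The
predecessors of $q$ for voter~2 are $r_{123},r_{23},f,g$. So $q=f_2$ has no
$2$-rival, voter~2 has type~2, and $q_2=r_{123}$ is $\beta_2$. Since
$r_{123}\succ_3\{f,g\}$, the alternatives $f$ and $g$ are its $12$-rival and its
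$2$-rival in some order. Hence voter~1 ranks $r_{123}$ between $f$ and $g$.

If $q\succ_1s$, the same reasoning would give $q_1=r_{123}$ and
$\{f,g\}\succ_1r_{123}$. So $s\succ_1q$, and the order of voter~1 ends with
$q\succ_1r_{23}$. On the first five alternatives of voter~1, the other two
orders are
\[
\{f,g\}\succ_2r_{123}\succ_2\{r_{13},s\},\qquad
\{r_{123},r_{13}\}\succ_3f\succ_3\{g,s\}.
\]
Thus $r_{123}$ and $f$ are undominated, $r_{13}$ has no $13$-rival, and $g$ has
no $12$-rival. So $s$ is the only one of the five that is $\alpha_1$. By (F2) we
have $b_1\in\{r_{123},f\}$, and therefore $\{q_1,f_1\}=\{s,b_1\}$. As $r_{123}$
precedes one of $f,g$ for voter~1, we get $b_1=f$. The $12$-rival and the
$1$-rival of $f$ follow $f$ for voter~3, so they are $g$ and $s$. Hence $s=q_1$,
and voter~1 has type~1. The last two alternatives of voter~1, namely $q$ and
$r_{23}$, are both $23$-rivals of $s$. This is Case~2 for voter~1, which we have
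excluded.

\smallskip
So no voter has type 1, contrary to Lemma~\ref{lem:typeone}.
\end{proof}

\subsection{The remaining profiles}

\begin{proof}[Proof of Theorem~\ref{thm:seven}]
We may assume that there are exactly three voters and seven alternatives. By
Lemma~\ref{lem:transfer}, it suffices to find a folding. Suppose that there is
none. By Lemma~\ref{lem:cube}, after renaming, the profile has the form
\begin{align*}
&\{r_{123},f,r_{13},r_1\}\succ_1q\succ_1\{r_{23},r_2\},\\
&\{r_{123},f,r_{23},r_2\}\succ_2q\succ_2\{r_{13},r_1\},\\
&\{r_{123},r_{13},r_{23}\}\succ_3q\succ_3f\succ_3\{r_1,r_2\},
\end{align*}
where $f$ is $\beta_3$. We first show that a drawing with the following two
properties yields a folding along voter~3.
\begin{itemize}
\item[(a)] $f$ lies strictly below the line through $r_1$ and $r_2$.
\item[(b)] The quadratic polynomial $\pi$ whose graph passes through
$r_{123},r_{13},r_{23}$ is strictly concave, and $q$ lies strictly above its
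graph.
\end{itemize}
After small vertical moves of $r_{123},r_{13},r_{23}$, the function $y-\pi(x)$
sorts $N=\{r_{123},r_{13},r_{23},q\}$. Here $Q$ is a positive multiple of $x^2$,
$\vc w=(0,1)$ and $\ell_N(\vc w)=1$. Let $L=y+\lambda x$ be constant on the line
in~(a), and choose $\mu$ so that $\mu x-Q$ sorts $\{r_1,r_2\}$. For large
$M\ge1$, the form $\ell_F=\mu x+ML$ completes the folding.

\smallskip\noindent
\emph{Case 1: $r_{123}\succ_1r_{13}$ or $r_{123}\succ_2r_{23}$.}
By symmetry, assume the former. Put $r_{123}$ at $(0,0)$, $r_{13}$ at $(1,1)$,
$q$ at $(2,1)$, and $r_{23},r_2$ at $(2,0)$. Give $f$ ordinate $0$ and $r_1$
ordinate $1$. Give each of them abscissa $0$ if it precedes $r_{13}$ for
voter~1, and abscissa $1$ otherwise. Then (a) and (b) hold with $\pi(x)=x(2-x)$,
and they survive a small perturbation to a drawing.

\smallskip\noindent
\emph{Case 2: $r_{13}\succ_1r_{123}$ and $r_{23}\succ_2r_{123}$.}
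Now $r_{13}$ lies NW and $r_{23}$ lies SE of $r_{123}$, and (b) follows from
\begin{itemize}
\item[(b$'$)] $r_{123}$ lies strictly above the line through $r_{13}$ and
$r_{23}$.
\end{itemize}
Indeed, (b$'$) makes $\pi$ strictly concave. As $r_{123}$ is lower than
$r_{13}$, the graph of $\pi$ descends to the right of $r_{123}$, while $q$ lies
NE of $r_{123}$. Each of (a) and (b$'$) can be achieved on its own, by drawing
the three alternatives concerned first. Both conditions are invariant under
exchanging voters 1 and 2.

The $13$-rival of $f$ is $r_{13}$ or $r_{123}$, so $r_{13}\succ_1f$. Likewise
$r_{23}\succ_2f$. If $r_{13}\succ_1r_1$, then $r_{13}$ is first for voter~1. We
take a drawing with (a) and move $r_{13}$ to the left until (b$'$) holds. If
$r_{13}\succ_2r_1$, then $r_1$ is last for voter~2. We take a drawing with
(b$'$) and move $r_1$ upwards until (a) holds. The same arguments apply if voter
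1 or 2 prefers $r_{23}$ to $r_2$. This leaves
\begin{align*}
&r_1\succ_1r_{13}\succ_1\{r_{123},f\}\succ_1q\succ_1r_2\succ_1r_{23},\\
&r_2\succ_2r_{23}\succ_2\{r_{123},f\}\succ_2q\succ_2r_1\succ_2r_{13}.
\end{align*}
We fold this profile along voter~1, with coordinates $y$ and $z$ for voters 2
and 3. Let $z$ be the position in $\succ_3$, and give
$r_2,r_{23},r_{123},f,q,r_1,r_{13}$ the $y$-values $0,1,2,2,3,4,5$. On
$N=\{r_1,r_{13},r_{123},f\}$ the function $(y-4)^2$ takes the values $0,1,4,4$.
On $F=\{q,r_2,r_{23}\}$ the function $-(y-1)^2$ takes the values $-4,-1,0$. For
small $\delta>0$ and a suitable sign, $(y-4)^2\pm\delta z$ therefore sorts $N$
and $-(y-1)^2+\delta z$ sorts $F$. A still smaller move breaks the tie in $y$ as
voter~2 requires. This is a folding with $Q=y^2$, $\vc w=(0,1)$ and
$\ell_F(\vc w)=|\ell_N(\vc w)|=\delta$.

In every case we have found a folding, a contradiction.
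\end{proof}

\subsection{Eight alternatives}

The following profile is due to Bogomolnaia and Laslier~\cite{BL}, who treat the
Euclidean norm; it is called the 3-8 pattern in~\cite{DPKS}. We use the
classical fact that two different circles of a strictly convex normed plane have
at most two common points (see~\cite{MSW}).

\begin{theorem}\label{thm:eight}
Consider a profile with three voters and eight alternatives in which some
alternative $c$ has an $I$-rival for every nonempty $I\subseteq\{1,2,3\}$. This
profile embeds in no normed plane.
\end{theorem}

\begin{proof}
Suppose that $E$ is an embedding. By adding a small multiple of the Euclidean
norm, we may assume that the norm is strictly convex. Let $C_i$ be the circle
with center $E(i)$ through $E(c)$. These three circles have positive radii and
different centers.

The circle $C_1$ divides the plane into two regions. It cuts $C_2$ into at most
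two arcs. Since all circles pass through $E(c)$, the union $C_1\cup C_2$ cuts
$C_3$ into at most three arcs. Adding an arc creates at most one new region, so
the three circles determine at most $2+2+3=7$ regions. The $I$-rival of $c$ lies
strictly inside $C_i$ for $i\in I$ and strictly outside otherwise. Hence the
seven rivals and a point outside all three circles lie in eight different
regions, a contradiction.
\end{proof}

\begin{corollary}
For a norm on $\R^2$, let $m^*$ be the largest $m$ such that all profiles with
three voters and $m$ alternatives embed. Then $m^*\le7$. Equality holds on an
open dense set of norms that contains every curved norm, in particular the
$\ell_p$-norms with $1<p<\infty$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:seven} and~\ref{thm:eight}. Curved norms are dense by
Lemma~\ref{lem:examples}. The condition $m^*=7$ is open because it is witnessed
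by finitely many embeddings.
\end{proof}

\section{Four voters in three dimensions}\label{sec:space}

Combining Theorem~\ref{thm:seven} with the standard lifting of the plane to a
paraboloid gives foldings in the next dimension.

\begin{theorem}\label{thm:ten}
Under every curved norm on $\R^3$, all profiles with at most four voters and at
most ten alternatives embed.
\end{theorem}

\begin{proof}
Assume that there are four voters and ten alternatives, and let $N$ consist of
the first seven alternatives of voter~4. By Theorem~\ref{thm:seven}, voters
$1,2,3$ and the set $N$ have an embedding $E$ in the Euclidean plane. We may
assume that the three voters are not collinear. Draw $a\in N$ at the point
$\vc c\in\R^3$ with $\vc c[i]=|E(a)-E(i)|^2$.

The pair $(\vc c[2]-\vc c[1],\vc c[3]-\vc c[1])$ is an invertible affine
function of $E(a)$. So $E(a)=G(\vc c)$ for an affine map $G\colon\R^3\to\R^2$
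that is invariant under translation along $\vc w=(1,1,1)$. The function
$\varphi(\vc c)=|G(\vc c)-E(1)|^2-\vc c[1]$ is a bowl with axis $\vc w$. It
vanishes on the drawing and satisfies $\varphi(\vc c+t\vc w)=\varphi(\vc c)-t$.
After small moves along $\vc w$, it sorts $N$. Now apply Lemmas~\ref{lem:free}
and~\ref{lem:transfer} with $d=3$.
\end{proof}

\section{Conclusion}\label{sec:conclude}

Three questions remain open. First, the curvature assumption in
Theorem~\ref{thm:seven} cannot simply be dropped, since $m^*=5$ for the
$\ell_1$-norm~\cite{Manhattan}. It is not necessary either, because $m^*=7$ for
polygonal norms close enough to the Euclidean one. Which norms have $m^*<7$?
Second, we do not know whether the profiles in Theorem~\ref{thm:eight} are the
only ones with three voters and eight alternatives that fail to embed in the
Euclidean plane. Third, by Theorem~\ref{thm:ten} and~\cite{BL}, a smallest
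four-voter profile that does not embed in Euclidean $3$-space has between $11$
and $16$ alternatives. We have not determined the exact number.

\begin{thebibliography}{99}

\bibitem{BH} M.~A. Ballester and G.~Haeringer. A characterization of the
single-peaked domain. \emph{Social Choice and Welfare}, 36(2):305--322, 2011.

\bibitem{BL} A.~Bogomolnaia and J.-F. Laslier. Euclidean preferences.
\emph{Journal of Mathematical Economics}, 43(2):87--98, 2007.

\bibitem{BC} L.~Bulteau and J.~Chen. 2-dimensional Euclidean preferences.
arXiv:2205.14687, 2022.

\bibitem{CG} J.~Chen and S.~Grottke. Small one-dimensional Euclidean preference
profiles. \emph{Social Choice and Welfare}, 57(1):117--144, 2021.

\bibitem{Manhattan} J.~Chen, M.~N\"ollenburg, S.~Simola, A.~Villedieu, and
M.~Wallinger. Multidimensional Manhattan preferences. arXiv:2201.09691, 2022.

\bibitem{DPKS} M.~Dvo\v{r}\'ak, J.~Pokorn\'y, D.~Knop, and M.~Sl\'avik.
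Practical approach to 2-Euclidean preferences. In \emph{Proceedings of AAMAS
2026}. arXiv:2502.07454.

\bibitem{EST} B.~Escoffier, O.~Spanjaard, and M.~Tydrichov\'a. Euclidean
preferences in the plane under $\ell_1$, $\ell_2$ and $\ell_\infty$ norms.
arXiv:2202.03185, 2022.

\bibitem{MSW} H.~Martini, K.~J. Swanepoel, and G.~Wei{\ss}. The geometry of
Minkowski spaces -- a survey. Part~I. \emph{Expositiones Mathematicae},
19(2):97--142, 2001.

\bibitem{Peters} D.~Peters. Recognising multidimensional Euclidean preferences.
In \emph{Proceedings of AAAI 2017}, pages 642--648.

\bibitem{ZC} J.~Zeitlin and C.~Coupette. Real preferences under arbitrary norms.
arXiv:2508.09046, 2025.

\end{thebibliography}
\end{document}
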